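\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calQ}{\mathcal{Q}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\osc}{osc}

\title{Tight Coreset Bounds for $(k,z)$-Clustering in\\ Planar, Bounded-Genus, and Bounded-Treewidth Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
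\maketitle

\begin{abstract}
Hu, Huang, Li, and Xu recently completed the tight bounds on clustering coresets in high-dimensional Euclidean and doubling metrics. We settle the corresponding question for shortest-path metrics of planar graphs, graphs of any fixed genus, and graphs of any fixed positive treewidth. For every fixed $z\ge1$, all $k\ge1$, and $0<\eps\le1/64$, the optimal worst-case size of a strong $\eps$-coreset for $(k,z)$-clustering in each of these classes is
\[
\widetilde\Theta\bigl(\min\{k^{2-1/z}\eps^{-1},\ k\eps^{-z}\}\bigr).
\]
For planar $k$-means this is $\widetilde\Theta(\min\{k^{3/2}\eps^{-1},k\eps^{-2}\})$, whereas the previous upper bound was $\widetilde O(\min\{k^2\eps^{-2},k\eps^{-3}\})$. Thus for fixed $k$ the true dependence on the accuracy is $\eps^{-1}$, the square root of the usual sampling rate. For $z>1$, attaining this rate forces a superlinear dependence on $k$.

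The lower bound already holds in trees. The upper bound is an existence result, proved by discrepancy. Its core is a factorization of clustering costs into inner products of short vectors. On surfaces, we derive the factorization from a near-quadratic bound on the number of approximate distance profiles in a disk, combined with a general passage from such counts to the $\gamma_2$ norm.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper determines how far a clustering instance in a planar graph can be compressed by reweighting a subset of its points.\footnote{The power $z$ and the bound on the genus or treewidth are fixed. Implicit constants and the exponents in $\polylog$ may depend on them. Tildes hide factors $\polylog(2k/\eps)$.}

\paragraph{$(k,z)$-clustering in graphs.}
Let $G=(V,E)$ be a finite connected undirected graph with positive edge lengths and shortest-path metric $d$. A dataset is a set $X\subseteq V$ with weights $u_x>0$. A \emph{query} is a nonempty set $C\subseteq V$ of at most $k$ centers, and its cost is
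\[
\cost_z(X,C)=\sum_{x\in X}u_x\,d^z(x,C),\qquad d(x,C)=\min_{c\in C}d(x,c).
\]
Taking $z=1$ gives $k$-median, and $z=2$ gives $k$-means.

\paragraph{Coresets.}
We use the standard strong guarantee.

\begin{definition}[Coreset]
A subset $S\subseteq X$ with nonnegative weights is an \emph{$\eps$-coreset} if $\cost_z(S,C)\in(1\pm\eps)\cost_z(X,C)$ for every query $C$, where the cost of $S$ uses its own weights.
\end{definition}

\paragraph{Coreset sizes.}
Much of the coreset literature concerns three families of metrics: Euclidean spaces, doubling metrics, and structured graphs. Building on \cite{CSS21,CLSS22,HLW24}, Hu, Huang, Li, and Xu~\cite{HHLX26} closed the remaining gaps for the first two when the dimension is large enough. The optimal Euclidean size is $\widetilde\Theta(\min\{k^{(2z+2)/(z+2)}\eps^{-2},k\eps^{-z-2}\})$. For $z\ge2$, small $\eps$, and doubling dimension $D\gtrsim\log(1/\eps)$, it is $\widetilde\Theta(kD\min\{k^{1-2/z}\eps^{-2},\eps^{-z}\})$.

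Less is known for graphs. Coresets of size independent of $|X|$ were found by Baker et al.~\cite{BBH20} for bounded treewidth and by Braverman et al.~\cite{BJKW21} for graphs excluding a fixed minor. For bounded treewidth, the framework of~\cite{CSS21} gives size $\widetilde O(k\min\{\eps^{-\max\{2,z\}},k\eps^{-2}\})$. For planar and other excluded-minor graphs, Cohen-Addad et al.~\cite{CDRSS25} obtain $\widetilde O(k\eps^{-2}\min\{\eps^{1-z},k\})$. For constant treewidth, the $k$-median lower bound of~\cite{BBH20} is $\Omega(k/\eps)$.

All these upper bounds come from sampling and contain a factor $\eps^{-2}$. In~\cite{HHLX26}, that factor is forced by families of four-wise independent signs built into the metric. It is not clear that a planar graph has room for them.
\begin{quote}
\textbf{Problem 1.} \emph{Is a factor $\eps^{-2}$ necessary in planar or bounded-treewidth graphs?}
\end{quote}
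The other feature of the bounds in~\cite{HLW24,HHLX26} is a superlinear dependence on $k$. It arises when one distant group of points is served by many centers.
\begin{quote}
\textbf{Problem 2.} \emph{Does superlinear growth in $k$ occur in these graphs, and what is the optimal size as a function of $k$, $\eps$, and $z$?}
\end{quote}

\subsection{Our Contributions}

We answer both questions. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
\multicolumn{2}{|c|}{\textbf{Graph class}} & \textbf{Previous results} & \textbf{This work}\\\hline
Planar, fixed genus & Upper & $k\eps^{-2}\min\{\eps^{1-z},k\}$ \cite{CDRSS25} & $\min\{k^{2-1/z}\eps^{-1},k\eps^{-z}\}$\\\hline
Fixed treewidth & Upper & $k\min\{\eps^{-\max\{2,z\}},k\eps^{-2}\}$ \cite{CSS21} & $\min\{k^{2-1/z}\eps^{-1},k\eps^{-z}\}$\\\hline
Fixed treewidth & Lower & $k\eps^{-1}$ for $z=1$ \cite{BBH20} & $\min\{k^{2-1/z}\eps^{-1},k\eps^{-z}\}$\\\hline
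\end{tabular}
\caption{Coreset sizes, omitting polylogarithmic factors. Our lower bound is for $\eps\le1/64$. It holds in trees, and hence in every class listed.}
\label{tab}
\end{table}

\begin{theorem}[Lower bound in trees]\label{thm:lower}
Fix a real $z\ge1$. For all $k\ge1$ and $0<\eps\le1/64$, there is a dataset with unit weights in an edge-weighted tree whose $\eps$-coresets all have size $\Omega(\min\{k^{2-1/z}\eps^{-1},k\eps^{-z}\})$. For $k\ge2$, this holds even if the coreset may use arbitrary vertices and real weights.
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Fix a real $z\ge1$ and integers $g\ge0$ and $\tau\ge1$. Let $G$ have Euler genus at most $g$ or treewidth at most $\tau$. For all $k\ge1$ and $0<\eps<1$, every dataset in $G$ has an $\eps$-coreset of size
\[
\widetilde O\bigl(\min\{k^{2-1/z}\eps^{-1},\ k\eps^{-z}\}\bigr).
\]
\end{theorem}

\begin{corollary}[Optimal coreset size]
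For fixed $z\ge1$, all $k\ge1$, and $0<\eps\le1/64$, this size is optimal up to polylogarithmic factors for trees, for planar graphs, for each fixed genus, and for each fixed treewidth $\tau\ge1$.
\end{corollary}

The optimal size is therefore $\widetilde\Theta(k/\eps)$ for $k$-median and $\widetilde\Theta(\min\{k^{3/2}\eps^{-1},k\eps^{-2}\})$ for $k$-means. For planar $k$-means at $\eps=1/k$, the upper bound falls from $\widetilde O(k^4)$ to the optimal $\widetilde O(k^{5/2})$. The two branches cross at $\eps=k^{-1/z}$. Up to logarithms, planar graphs are no harder than trees for any $z$.

Theorem~\ref{thm:upper} concerns size only, and we do not claim a polynomial-time construction. For treewidth, the exponent of the hidden logarithm grows with $\tau$. Our proof does not cover arbitrary excluded-minor classes.

\subsection{Technical Overview}

\paragraph{The lower bound.}
We use the separated copies and cost balancing of~\cite{HLW24,HHLX26}. There are about $R^z$ copies, and one of them is served from distance $R$. Each copy is a star. A center placed behind a leaf lowers the cost of that leaf by a $1/R$ fraction and affects no other leaf. Hence $k/2$ centers detect $k/2$ omissions in a star with about $k/(\eps R)$ leaves. This gives $kR^{z-1}/\eps$ points, and $R$ can be as large as $\min\{k^{1/z},1/\eps\}$. The comparison of a query with one that has extra centers also appears in~\cite{HLW26}.

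\paragraph{Halving by discrepancy.}
For the upper bound, we repeatedly color the points, delete one color, and double the weights of the other. Random signs give error $\sqrt{kn}$ on $n$ points of unit cost, and we need error $k\polylog n$. There are essentially $n^{O(k)}$ queries. By vector balancing, it suffices to write costs as inner products of unit vectors for the points with vectors of length about $\sqrt k$ for the queries. For bounded treewidth, this reduces to orthogonal ranges. On surfaces it takes three further steps.

\paragraph{Counting distance profiles.}
Consider a disk whose points reach their centers through its boundary. For two points $x,y$, the function $d(x,\cdot)-d(y,\cdot)$ is unimodal around the boundary. A local peak of this function therefore constrains it everywhere else. We deduce that, in suitable disks, $r$ queries distinguish only about $r/t^2$ points at accuracy $t$, up to an additive constant for each point.

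\paragraph{From counts to a factorization.}
This count does not give one partition that works at all accuracies. Instead, we sample $r$ queries and let them define a metric on the points. A fresh query agrees with a Lipschitz function for this metric on all but about a $1/r$ fraction of the points. Telescoping over both $r$ and $t$ gives matrices with entries of order $t$, density $1/r$, and rank $r/t^2$. These three quantities cancel in the trace norm.

\paragraph{Sharing centers between clusters.}
One center may serve many clusters, so treating clusters separately can cost $k^2$ in the squared length of a query vector. We show that $O(k\log n)$ short paths in total intercept all routes from the clusters to the centers. Each such path is about as cheap as a single center, however many routes cross it.

\subsection{Other Related Work}

\paragraph{Discrepancy and coresets.}
Repeated halving is classical~\cite{MWW93}, and Phillips and Tai~\cite{PT20} combined it with factorizations for kernel density estimates. Sizes below $\eps^{-2}$ are known for clustering on the line~\cite{HK07} and for the $1$-median in low dimension~\cite{HHHW23,AS24}.

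\paragraph{Distance patterns on a face.}
Li and Parter~\cite{LP19} proved a cubic bound on the number of exact distance patterns to a face of an unweighted planar graph. Mozes, Wallheimer, and Weimann~\cite{MWW22} conjectured a quadratic bound, which we understand was proved in 2026. The exact combinatorics is that of weakly separated sets~\cite{LZ98}. Lemma~\ref{lem:unimodal} is an approximate, real-valued counterpart of these quadratic bounds, and we prove it from scratch. Our regions come from the usual shortest-path separators~\cite{Tho04,Epp03}.

\section{Lower bound in trees}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that $k\ge2$. Put $\lambda=\min\{k^{1/z},1/\eps\}$ and
\[
R=\max\{2,\lambda/32\},\quad q=\lfloor k/2\rfloor,\quad B=\min\{\lceil k/2\rceil,\lfloor R^z\rfloor\},\quad m=\Bigl\lfloor\frac{q}{8\eps R}\Bigr\rfloor.
\]
Since $\eps R\le1/32$, we have $m\ge4q$.

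Take $B$ stars, each with $m$ edges of length one, and let $X$ consist of their leaves. To every vertex $v$ of every star, attach a new vertex $c_v$ by an edge of length $R-1$. Join the hubs of the stars in a path with edges of length $10R$.

Let $S$ be a coreset, possibly with arbitrary vertices and real weights. Call a leaf $x$ \emph{missed} if neither $x$ nor $c_x$ belongs to $S$. Suppose the star with hub $a$ has $q$ missed leaves. Let $C_0$ consist of $c_a$ and the other $B-1$ hubs. Obtain $C_1$ by adding $c_x$ for these $q$ leaves. Both queries have at most $k$ centers.

Every vertex other than $x$ and $c_x$ is closer to $c_a$ than to $c_x$. Hence $\cost_z(S,C_0)=\cost_z(S,C_1)$. Both true costs are at most $mR^z+Bm\le2mR^z$, so the coreset guarantee forces them to differ by at most $4\eps mR^z$. But they differ by
\[
q\bigl(R^z-(R-1)^z\bigr)\ge qR^{z-1}\ge8\eps mR^z.
\]
So every star has fewer than $q$ missed leaves. As $R\asymp\lambda$ and $B\asymp\lambda^z$,
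\[
|S|\ge\tfrac34Bm\gtrsim k\lambda^{z-1}/\eps=\min\{k^{2-1/z}\eps^{-1},k\eps^{-z}\}.
\]

For $k=1$, let $X$ be the $m=\lceil1/\eps\rceil$ leaves of a unit star. Querying the hub shows that a coreset has total weight $W\in(1\pm\eps)m$. Querying a leaf $y$ of coreset weight $w_y$ gives $W-w_y\ge(1-\eps)(m-1)$. Thus $w_y\le2\eps m+1\le4$, and $|S|\gtrsim1/\eps$.
\end{proof}

\section{Upper bound from a factorization}

For a finite family $\calF\subseteq\R^Y$, viewed as a matrix with columns indexed by $Y$, let $\gamma_2(\calF)$ be the least $\Gamma$ such that $f(x)=\langle\xi_f,\mathbf v_x\rangle$ for some Euclidean vectors with $\|\mathbf v_x\|\le1$ and $\|\xi_f\|\le\Gamma$. Appendix~\ref{app} lists the standard facts we use about this norm. The following proposition is proved in Sections~\ref{sec:tw} and~\ref{sec:genus}.

\begin{proposition}[Factorization at one scale]\label{prop:main}
Let $G$ be as in Theorem~\ref{thm:upper}, let $n\ge2$, and fix a shortest-path forest rooted at a set $A'\subseteq V$. Let $Y$ be a set of at most $n$ vertices within distance $1$ of $A'$, and let $Y_a$ be its part in the tree of $a\in A'$. Define
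\[
f_{C,a}(x)=\frac{d^z(x,C)-d^z(a,C)}{(1+d(a,C))^{z-1}}\quad(x\in Y_a),\qquad f_{C,a}(x)=0\quad(x\in Y\setminus Y_a).
\]
There are vectors $(\mathbf v_x)_{x\in Y}$ of norm at most $1$ with the following property. For every nonempty $C\subseteq V$, every $J\subseteq A'$, and every $\theta\in[-1,1]^J$, some vector $\xi$ satisfies
\[
\sum_{a\in J}\theta_af_{C,a}(x)=\langle\xi,\mathbf v_x\rangle\quad(x\in Y),\qquad\|\xi\|^2\le(|C|+|J|)\polylog n.
\]
\end{proposition}

The bound does not depend on the distance from $C$ to $Y$. As a special case, the distance matrix of an $n$-vertex planar graph has $\gamma_2$ norm at most its diameter times $\polylog n$.

\subsection{Coreset construction and proof of Theorem~\ref{thm:upper}}

\begin{lemma}[One reduction step]\label{lem:halve}
Let $X$ have $n\ge4k$ points, and put
\[
\kappa=\min\{k,n/k\}^{1/z},\qquad e(n)=\frac{k\kappa^{z-1}}{n}=\min\Bigl\{\frac{k^{2-1/z}}n,\Bigl(\frac kn\Bigr)^{1/z}\Bigr\}.
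\]
Some positively weighted subset of at most $3n/4$ points approximates the cost of every query with relative error at most $e(n)\polylog n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $N=\Lambda\min\{k^{2-1/z}\eps^{-1},k\eps^{-z}\}$, where $\Lambda\ge4$. Apply Lemma~\ref{lem:halve} until at most $N$ points remain. For $n\ge N$ we have $e(n)\le\eps\Lambda^{-1/z}(N/n)^{1/z}$. The sizes decrease at least geometrically, so the relative errors sum to at most $\eps\Lambda^{-1/z}\polylog N$. A sufficiently large $\Lambda=\polylog(2k/\eps)$ makes this at most $\eps/2$. The compounded error is then at most $\eps$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:halve}: error analysis}

\paragraph{Cells and light points.}
Let $A$ be an optimal query, whose elements we call \emph{anchors}, and let $\opt>0$ be its cost. For a query $C$, write $Q=\cost_z(X,C)\ge\opt$ and $D_a=d(a,C)$.

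A \emph{scale} is an integer power of two. For each scale $\rho$, choose a maximal subset $A_\rho\subseteq A$ with pairwise distances greater than $\rho/n$, and a shortest-path forest rooted at $A_\rho$. For $x\in X\setminus A$, let $\rho_x$ be the scale with $\rho_x/4<d(x,A)\le\rho_x/2$. Assign $x$ to its root $a(x)\in A_{\rho_x}$, so that $d(x,a(x))\le\rho_x$. Let $M_a$ be the total weight assigned to $a$. By the triangle inequality,
\begin{equation}\label{eq:mass}
\sum_xu_x\rho_x^z\le4^z\opt,\qquad\sum_aM_aD_a^z\lesssim Q.
\end{equation}
For anchors with $M_a>0$, set
\[
r_{\rho,a}^z=\rho^z+\frac{\opt}{kM_a},\qquad\beta=\frac{4(4^z+1)\opt}{n},\qquad\bar u_{\rho,a}=\frac{\beta}{r_{\rho,a}^z}.
\]
Call $x\in X\setminus A$ \emph{light} if $u_x\le\bar u_{\rho_x,a(x)}$. We have $\sum_xu_xr_{\rho_x,a(x)}^z\le(4^z+1)\opt$ and $|A|\le n/4$, so at least $n/2$ points are light. Also,
\begin{equation}\label{eq:cap}
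\bar u_{\rho,a}\,\rho^z\le\beta,\qquad\bar u_{\rho,a}\lesssim kM_a/n.
\end{equation}
The \emph{cell} $Y_{\rho,a}$ is the set of light points with scale $\rho$ and anchor $a$. We consider only nonempty cells. We will find signs $\chi_x$ such that, for every query,
\begin{equation}\label{eq:goal}
\Bigl|\sum_{x\text{ light}}\chi_xu_xd^z(x,C)\Bigr|\le e(n)\,Q\polylog n.
\end{equation}
After negating $\chi$ if necessary, at least half of the signs are negative. Giving each light point the weight $(1+\chi_x)u_x$ then proves the lemma.

\paragraph{Representative queries.}
Call $C$ \emph{expensive} if $Q>n^z\opt$. Classify the other queries by the vector $(\lceil n^2u_xd^z(x,C)/\opt\rceil)_{x\in X}$, and choose one representative per class. This vector is determined by the answers, for each $c\in C$, to $n^{O(1)}$ fixed tests of the form $d(x,c)\le t$. Our graphs exclude a fixed clique as a minor, so Lemma~\ref{lem:vc} gives $n^{O(k)}$ classes. Within a class, the vectors $(u_xd^z(x,C))_x$ differ by at most $\opt/n$ in $\ell_1$. It is therefore enough to prove \eqref{eq:goal} for representatives and for expensive queries.

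\paragraph{Three kinds of cells.}
Let $R=\kappa$ if $n\le k^2$, and $R=n$ otherwise. In both cases $1\le R\le n$ and $1/R\le e(n)$. Given $C$, call the cell $Y_{\rho,a}$
\begin{itemize}
\item \emph{far} if $D_a>R\rho$;
\item \emph{critical} if it is not far and some center is at distance in $(\rho/n,(R+2)\rho]$ from $a$;
\item \emph{near} otherwise.
\end{itemize}
Let $J_\rho$ be the set of anchors of critical cells at scale $\rho$. Among the centers within distance $(R+2)\rho$ of $J_\rho$, choose a maximal subset $C_\rho$ with pairwise distances greater than $\rho/n$.

\begin{claim}\label{clm:count}
$\sum_\rho(|J_\rho|+|C_\rho|)\lesssim k\log n$.
\end{claim}
\begin{proof}
Let $Z=A\cup C$. Join two points of $Z$ when their distance is at most $s$, and let $\nu(s)$ count the components. Put $s_1=\rho/(4kn)$ and $s_2=2(R+2)\rho$. Components at threshold $s_1$ have diameter less than $\rho/(2n)$.

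Each $v\in J_\rho\cup C_\rho$ is within distance $s_2$ of both a critical anchor and the center witnessing that it is critical. One of those two points is farther than $\rho/(2n)$ from $v$. So the component of $v$ grows between thresholds $s_1$ and $s_2$. Distinct points of $J_\rho$ start in distinct components, and so do distinct points of $C_\rho$. Hence $|J_\rho|$ and $|C_\rho|$ are each at most $2(\nu(s_1)-\nu(s_2))$. There are fewer than $2k$ merges in total, and each is counted at $O(\log(s_2/s_1))=O(\log n)$ scales.
\end{proof}

In a cell that is not far, the nearest centers of $a$ and of every point of the cell lie within $(R+2)\rho$ of $a$. Consequently $|d(x,C)-d(x,a)|\le\rho/n$ in a near cell. In a critical cell, $0\le d(x,C_\rho)-d(x,C)\le\rho/n$, and this also holds at $x=a$.

We replace $d^z(x,C)$ by $D_a^z$ in far cells, by $d^z(x,a)$ in near cells, and by $d^z(x,C_\rho)$ in critical cells. By the mean value theorem and \eqref{eq:mass}, this changes the sum in \eqref{eq:goal} by $O(Q/R+Q/n)=O(e(n)Q)$, whatever the signs are.

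\paragraph{Choosing the signs.}
Define $G_C(x)=u_x(d^z(x,C_\rho)-d^z(a,C_\rho))$ on each critical cell $Y_{\rho,a}$, and $G_C(x)=0$ elsewhere. On a critical cell, $G_C$ is the product of three factors: the fixed multiplier $u_x/\bar u_{\rho,a}\le1$, the function $f_{C_\rho,a}$ for the metric $d/\rho$, and the number
\[
\bar u_{\rho,a}\,\rho\,(\rho+d(a,C_\rho))^{z-1}\lesssim\beta\,(1+D_a/r_{\rho,a})^{z-1}\lesssim\kappa^{z-1}Q/n.
\]
For the last inequality, use $D_a/r_{\rho,a}\le R=\kappa$ when $n\le k^2$. When $n>k^2$, use $\kappa^z=k$ and $(D_a/r_{\rho,a})^z\le kM_aD_a^z/\opt\lesssim kQ/\opt$.

Apply Proposition~\ref{prop:main} at each scale, in mutually orthogonal spaces. Each point has only one scale, so Claim~\ref{clm:count} gives
\[
\gamma_2\bigl(\{G_C/Q:C\text{ a representative}\}\bigr)\le\frac{\kappa^{z-1}\sqrt k}{n}\polylog n.
\]
Order the light points by anchor and then by scale. A \emph{run} of $a$ is a union of consecutive cells with anchor $a$. Runs are intervals in this order, so their indicators form a family of at most $n^2$ functions with $\gamma_2$ norm $O(\log n)$. By \eqref{eq:cap} and Lemma~\ref{lem:color}, one choice of signs satisfies all of the following, for every representative $C$, every run $I$ of an anchor $a$, and every cell:
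\begin{align}
\Bigl|\sum_x\chi_xG_C(x)\Bigr|&\le e(n)\,Q\polylog n,\label{eq:t1}\\
\Bigl|\sum_{x\in I}\chi_xu_x\Bigr|&\le\frac{kM_a}{n}\polylog n,\label{eq:t2}\\
\Bigl|\sum_{x\in I}\chi_xu_xd^z(x,a)\Bigr|&\le\beta\polylog n,\label{eq:t3}\\
\Bigl|\sum_{x\in Y_{\rho,a}}\chi_xu_x\Bigr|&\le\bar u_{\rho,a}\polylog n.\label{eq:t4}
\end{align}

\paragraph{Summing the errors.}
Let $C$ be a representative. Apart from \eqref{eq:t1}, there are three contributions. We bound each by $(k/n)Q\polylog n$, which suffices because $k/n\le e(n)$.
\begin{itemize}
\item The far cells of each anchor form one run. Apply \eqref{eq:t2} and \eqref{eq:mass}.
\item The near cells of an anchor form runs separated by critical cells. There are $O(k\log n)$ such runs in total. Apply \eqref{eq:t3}.
\item A critical cell leaves the term $d^z(a,C_\rho)\sum_x\chi_xu_x$. By \eqref{eq:t4} and \eqref{eq:cap}, its magnitude is at most $\beta\polylog n$ if $D_a\le\rho$, and there are $O(k\log n)$ such cells. Otherwise it is at most $(k/n)M_aD_a^z\polylog n$. This case requires $\rho<D_a\le R\rho$, which holds for $O(\log n)$ scales per anchor. Apply \eqref{eq:mass}.
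\end{itemize}
Finally, let $C$ be expensive. By H\"older's inequality, replacing every $d^z(x,C)$ by $D_{a(x)}^z$ changes the sum by at most a constant times
\[
\sum_xu_x\rho_x(\rho_x+d(x,C))^{z-1}\lesssim\opt^{1/z}Q^{1-1/z}\le Q/n.
\]
Now \eqref{eq:t2} and \eqref{eq:mass} give \eqref{eq:goal}. This proves Lemma~\ref{lem:halve}.\qed

\section{Factorization for bounded treewidth}\label{sec:tw}

In this section and the next, we write, for $x\in Y_a$,
\begin{equation}\label{eq:psi}
f_{C,a}(x)=\Psi_{C,a}\bigl(d(x,C)-d(a,C)\bigr),\qquad\Psi_{C,a}(s)=\frac{(d(a,C)+s)_+^z-d^z(a,C)}{(1+d(a,C))^{z-1}}.
\end{equation}
The argument lies in $[-1,1]$. On that interval, $\Psi_{C,a}$ is convex, nondecreasing, and $z$-Lipschitz, and $\Psi_{C,a}(0)=0$. In particular $|f_{C,a}|\le z$.

\begin{proof}[Proof of Proposition~\ref{prop:main} for treewidth $\tau$]
Take a tree decomposition of width at most $\tau$ and maximum degree three, in which each $x\in Y$ marks its own node, whose bag contains $x$. Apply Lemma~\ref{lem:tree} to the decomposition tree. For a member $H$ of the hierarchy, let $Y_H$ be the set of points marking its nodes. Let $\partial H$ be the union, over the boundary edges of $H$, of the intersections of the two adjacent bags. Then $|\partial H|\le5(\tau+1)$.

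Given $C$ and $J$, designate one node containing each vertex of $C\cup J$. Lemma~\ref{lem:tree} splits $Y$ into $O((|C|+|J|)\log n)$ parts. Each part is a singleton or a set $Y_H$ for which $H$ has no designated node. In the latter case, every path from $Y_H$ to $C\cup J$ meets $\partial H$. The trees of the forest are disjoint, so at most $|\partial H|$ of the sets $Y_a$ with $a\in J$ meet $Y_H$. Moreover,
\[
d(x,C)=\min_{p\in\partial H}\bigl(d(x,p)+d(p,C)\bigr)\qquad(x\in Y_H).
\]

Fix $H$ and $a$, and consider all $C$ for which this identity holds. Break ties in the minimum by a fixed order. The indicator that $p$ is the minimizer is a product of threshold functions of the quantities $d(x,p)-d(x,p')$, for $p'\in\partial H\setminus\{p\}$. Where $p$ is the minimizer, $f_{C,a}$ agrees with a bounded nondecreasing function of $d(x,p)$. Each factor is thus monotone in an order that does not depend on $C$. By Lemma~\ref{lem:gamma}(a,b), the restrictions of these functions $f_{C,a}$ to $Y_H\cap Y_a$ have $\gamma_2$ norm $\polylog n$.

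Each point lies in $O(\log n)$ sets $Y_H\cap Y_a$, and a given pair $(C,J)$ uses $O((|C|+|J|)\log n)$ such sets and singletons. Lemma~\ref{lem:gamma}(c) finishes the proof.
\end{proof}

\section{Factorization for bounded genus}\label{sec:genus}

Write $\osc f=\max f-\min f$, with a subscript to indicate a restricted domain. A \emph{geodesic} is a shortest path of $G$, possibly a single vertex.

\subsection{Regions and proof of Proposition~\ref{prop:main}}

We use three lemmas, proved in the following subsections. The first replaces the centers seen by each cluster with a few short geodesics.

\begin{lemma}[Intercepting the routes]\label{lem:gates}
In the setting of Proposition~\ref{prop:main}, fix $C$ and $J$. There are sets $\calQ_a$, for $a\in J$, of geodesics of length at most $1$ such that every $x\in Y_a$ has a shortest path to $C$ meeting a member of $\calQ_a$, and
\[
\sum_{a\in J}|\calQ_a|\lesssim(|C|+|J|)\log n.
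\]
\end{lemma}

\paragraph{Regions.}
Fix a cellular embedding of $G$ in a surface of Euler genus at most $g$. Put a new vertex in each face and join it to all corners of that face by very long edges. All faces are now triangles, and the old distances are unchanged.

Fix $a\in A'$ and a spanning shortest-path tree $T$ rooted at $a$. By the tree--cotree decomposition~\cite{Epp03}, the edges outside $T$ consist of the duals of a spanning tree $T^*$ of the dual graph and at most $g$ \emph{leftover} edges. The tree $T$ together with the leftover edges has one face, an open disk. Let each $x\in Y_a$ mark an incident triangle, and apply Lemma~\ref{lem:tree} to $T^*$. For a member $H$, let $Y_H\subseteq Y_a$ be the set of points marking its triangles.

Let $H$ be a member other than $T^*$. Let $E_H$ consist of the leftover edges and the duals of the at most five boundary edges of $H$. The triangles of $H$ form one face of $T\cup E_H$. Prune pendant edges until only $E_H$ and the tree paths from its endpoints to $a$ remain. Call the resulting graph $\Gamma_H$. Pruning keeps each face an open disk. Let $H^\circ$ be the face of $\Gamma_H$ containing the triangles of $H$. A vertex or edge in $H^\circ$ is incident only to triangles of $H$. In particular, disjoint members give disjoint disks.

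For $b\ge1$, call $C$ \emph{$(H,b)$-admissible} if there is a set of geodesics such that:
\begin{itemize}
\item none has an endpoint in $H^\circ$, and their total length inside $H^\circ$ is at most $b$;
\item every $x\in Y_H$ has a shortest path to $C$ meeting one of them.
\end{itemize}

\begin{lemma}[Few profiles in a region]\label{lem:profiles}
Let $C_0,\dots,C_r$ be $(H,b)$-admissible, with $r\ge1$, and let $0<t\le1$. Then $Y_H$ can be partitioned into at most $rbt^{-2}\polylog(2rb/t)$ classes, on each of which every function $d(\cdot,C_i)-d(\cdot,C_0)$ has oscillation at most $t$.
\end{lemma}

\begin{lemma}[From profiles to a factorization]\label{lem:abstract}
Let $\calF\subseteq[-2,2]^Y$ be finite, with $|Y|\le n$, and let $B\ge1$. Suppose that for every $r\ge1$, every $r$ functions in $\calF$, and every $0<t\le1$, there is a partition of $Y$ into at most $Br/t^2$ classes on which each of these functions has oscillation at most $t$. Then $\gamma_2(\calF)\le\sqrt B\polylog n$.
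\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:main} for genus $g$]
Fix $a$, $H$, and $1\le b\le2n$. We first show that
\begin{equation}\label{eq:region}
\gamma_2\bigl(\{f_{C,a}|_{Y_H}:C\text{ is $(H,b)$-admissible}\}\bigr)\le\sqrt b\polylog n.
\end{equation}
Choose one admissible $C_0$. Put $s_x=d(x,C_0)-d(a,C_0)$ and $\Phi_C(x)=d(x,C)-d(a,C)-s_x$. The functions $\Phi_C$ satisfy the hypothesis of Lemma~\ref{lem:abstract} with $B=b\polylog n$: use Lemma~\ref{lem:profiles} if $r/t^2\le n$, and singleton classes otherwise. Their images under any fixed $1$-Lipschitz map into $[-2,2]$ satisfy it too. So for each integer $j\ge1$, the matrices $\cos(j\pi\Phi_C(x)/2)$ and $\sin(j\pi\Phi_C(x)/2)$ have $\gamma_2$ norm at most $\min\{j\sqrt b\polylog n,\sqrt n\}$.

The derivative of $\Psi_{C,a}$ is monotone and bounded. Integration by parts therefore gives, on $[-1,1]$,
\[
\Psi_{C,a}(s)=\sum_{j\ge0}\alpha_{C,j}\cos\frac{j\pi(s+1)}2,\qquad|\alpha_{C,j}|\lesssim(1+j)^{-2}.
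\]
Substitute $s=s_x+\Phi_C(x)$ and use the addition formula for the cosine. The factors involving $s_x$ only scale columns, and the coefficients only scale rows. By \eqref{eq:psi}, the norm in \eqref{eq:region} is at most a constant times $1+\sum_{j\ge1}j^{-2}\min\{j\sqrt b\polylog n,\sqrt n\}$. This proves \eqref{eq:region}.

Now fix $C$ and $J$, and take the sets $\calQ_a$ from Lemma~\ref{lem:gates}. We may assume $Y_a\ne\emptyset$ and $1\le|\calQ_a|\le n$ for all $a\in J$. In the hierarchy of $a$, designate a triangle incident to each endpoint of each member of $\calQ_a$. A triangle is marked by at most three points. So Lemma~\ref{lem:tree} splits $Y_a$ into $O(|\calQ_a|\log n)$ parts, each a singleton or a set $Y_H$ for which $H^\circ$ contains no such endpoint.

For a part of the second kind, let $\ell_H$ be the total length of $\calQ_a$ inside $H^\circ$. Let $b_H$ be the least power of two with $b_H\ge\max\{1,\ell_H\}$. Then $C$ is $(H,b_H)$-admissible. The disks are disjoint, so $\sum_H\ell_H\le|\calQ_a|$, and hence $\sum_Hb_H\lesssim|\calQ_a|\log n$.

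Apply Lemma~\ref{lem:gamma}(c) to the singletons and to the families in \eqref{eq:region}, over all $a$, $H$, and powers of two $1\le b\le2n$. Each point belongs to $O(\log^2n)$ of their domains. We obtain $\|\xi\|^2\le\sum_{a\in J}|\calQ_a|\polylog n$, as required.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gates}: intercepting the routes}

Fix $h\ge3$ such that $G$ has no $K_h$ minor. For $a\in J$, let $T_a$ be the union of the forest paths from $Y_a$ to $a$. These trees are disjoint, and their root paths are geodesics of length at most $1$.

Fix a second shortest-path forest, rooted at $C$. Attach a pendant vertex $c^*$ to each $c\in C$ and make it the new root. The graph still has no $K_h$ minor. Let $P_x$ be the path from $x$ to its root in this second forest. Call the trees $T_a$ and the vertices $c^*$ \emph{objects}. For $x\in Y_a$, the \emph{signature} of $x$ is the set of the first $h$ distinct objects met by $P_x$, or of all of them if there are fewer. It contains $T_a$.

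\paragraph{There are $O(|C|+|J|)$ signatures.}
Join two objects if they lie in a common signature. We bound the number of edges within an arbitrary set $\mathcal O$ of objects, by sampling as in~\cite{CS89}. Keep each object of $\mathcal O$ independently with probability $1/2$, and discard all other objects. Assign each vertex outside the kept objects to the first kept object on its root path in the second forest, if there is one. The enlarged objects are disjoint and connected. They define a minor, which has $O(|\mathcal O|)$ edges because $K_h$-minor-free graphs have bounded average degree.

Consider two objects of $\mathcal O$ in the signature of $x$. With probability at least $2^{-h}$, they are the only kept objects of that signature. Then a subpath of $P_x$ joins them and has its interior outside all kept objects, so they are adjacent in the minor. Hence $\mathcal O$ spans $O(|\mathcal O|)$ edges. The graph on objects thus has bounded degeneracy, and so it has $O(|C|+|J|)$ cliques. Every signature is a clique.

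\paragraph{Each signature needs $O(\log n)$ geodesics.}
A signature occurs in at most $h$ sets $Y_a$. Consider the points of one $Y_a$ with a given signature. If the signature contains some $c^*$, the single vertex $c$ meets all their paths.

Otherwise the signature consists of $h$ trees. For each such tree $T'$ and each point $x$, let $Q_{x,T'}$ be the path in $T'$ from its root to a vertex of $P_x\cap T'$ of least depth. Write $x\to y$ if $P_y$ meets one of the $h$ paths $Q_{x,T'}$ or passes through the center serving $x$. In particular $x\to x$.

Suppose that $h$ points are pairwise unrelated in both directions. Their paths $P_x$ lead to different centers and are therefore disjoint. For each $T'$, take the union of the $h$ paths $Q_{x,T'}$ with their last vertices removed. This union contains the root of $T'$, since a path $P_x$ through that root would meet every $Q_{y,T'}$. It is connected, avoids all $h$ paths $P_x$, and is adjacent to each of them. We obtain a $K_{h,h}$ minor and hence a $K_h$ minor, a contradiction.

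By Tur\'an's theorem, any $s$ of the points therefore include an $x$ with $x\to y$ for at least $s/(2h)$ of them. Add the center serving $x$ and the $h$ paths $Q_{x,T'}$ to $\calQ_a$, remove these points $y$, and repeat. After $O(\log n)$ rounds no point remains.\qed

\subsection{Functions with unimodal differences}

A function $\Delta$ on a cyclically ordered set is \emph{unimodal} if there are no positions $p_1,p_2,p_3,p_4$ in cyclic order with $\min\{\Delta(p_1),\Delta(p_3)\}>\max\{\Delta(p_2),\Delta(p_4)\}$. This property is preserved by restriction and by negation.

\begin{lemma}\label{lem:unimodal}
Let $K=2^j$ with $j\ge1$, and let $\mathcal G$ be a finite family of functions on $\{0,\dots,K\}$, ordered cyclically. Suppose every difference $\Delta$ of two members is unimodal, has $\osc\Delta\le D$, and satisfies $|\Delta(i+1)-\Delta(i)|\le\eta$ for $0\le i<K$. For $0<t\le\min\{\eta,D\}$, the family can be partitioned into at most $(2j)^{O(1)}K\eta D/t^2$ classes within which all differences have oscillation at most $t$.
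\end{lemma}

\begin{proof}
Let $N(t)$ be the least number of such classes, and let $N_S(t)$ be the same quantity after restriction to a set $S$ of positions. Divide $\{0,\dots,K\}$ into consecutive \emph{blocks} that overlap in their endpoints, and let $U$ be the set of endpoints. We will prove
\begin{equation}\label{eq:glue}
N(200t)\le N_U(t)+8\sum_{\text{blocks }I}N_I(t).
\end{equation}

This implies the lemma, by induction on $j$ for a bound $N(t)\le A_jK\eta D/t^2$. For $j=1$, each of the two increments ranges over an interval of length at most $\min\{\eta,D\}$, so $A_1=9$ works. For $j>1$, put $j_1=\lfloor j/2\rfloor$ and $j_2=\lceil j/2\rceil$, and use $2^{j_1}$ blocks of length $2^{j_2}$. On $U$, differences have steps at most $2^{j_2}\eta$. Thus \eqref{eq:glue} allows $A_j=200^2(A_{j_1}+8A_{j_2})$. The recursion has depth $\lceil\log_2j\rceil$, so $A_j\le(2j)^{O(1)}$.

To prove \eqref{eq:glue}, take a maximal $\mathcal P\subseteq\mathcal G$ whose distinct members have differences of oscillation greater than $100t$. Then $N(200t)\le|\mathcal P|$. Fix partitions attaining $N_U(t)$ and each $N_I(t)$. Write $x\sim_Iy$ if $x,y$ are in the same class for $I$. Below, ``outside $I$'' includes the endpoints of $I$.

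\emph{A peak controls the other blocks.}
If a difference $\Delta$ exceeds both endpoint values somewhere in $I$, then unimodality bounds it outside $I$ by the larger endpoint value. In particular,
\begin{equation}\label{eq:oneblock}
\text{the positions where $\Delta>\max\nolimits_U\Delta$ lie in the interior of a single block.}
\end{equation}
Call $(x,y)$ an \emph{$I$-pair} if $x-y$ exceeds both of its endpoint values by more than $t$ somewhere in $I$. When working with a fixed $I$, we add constants so that all functions vanish at its left endpoint.

Let $(x,y)$ and $(x',y')$ be $I$-pairs with $|x-y|,|x'-y'|\le\theta$ on $U$. Suppose $x\sim_Ix'$ or $y\sim_Iy'$. On $I$, each of $x-y'$ and $x'-y$ differs from one of $x-y$ and $x'-y'$ by a function of oscillation at most $t$. So each still exceeds its endpoint values, which are at most $\theta+t$. Hence
\begin{equation}\label{eq:pin}
x\le y'+\theta+t\quad\text{and}\quad x'\le y+\theta+t\qquad\text{outside }I.
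\end{equation}

\emph{Removing confined pairs.}
Two distinct members of $\mathcal P$ are \emph{confined to $I$} if their difference has oscillation at most $20t$ outside $I$. In one of the two orders they form an $I$-pair. Suppose $(x,y)$ and $(x',y')$ are disjoint $I$-pairs confined to $I$, with $y\sim_Iy'$. By \eqref{eq:pin} with $\theta=20t$, we have $|y-y'|\le41t$ outside $I$. Also $|y-y'|\le t$ on $I$. This contradicts the separation of $\mathcal P$.

So a maximal collection of disjoint confined pairs contains at most $2\sum_IN_I(t)$ functions. Remove them. By \eqref{eq:oneblock}, applied to $\Delta$ and $-\Delta$, the difference $\Delta$ of any two distinct remaining functions now satisfies:
\begin{equation}\label{eq:both}
\text{if $|\Delta|\le3t$ on $U$, then $\Delta>10t$ in one block and $\Delta<-10t$ in a different block.}
\end{equation}
Otherwise $|\Delta|\le10t$ outside a single block, and the pair would be confined.

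\emph{Counting the remaining functions.}
Match the remaining functions within their classes for $U$. At most $N_U(t)$ stay unmatched. Each matched pair, suitably ordered, is an $I$-pair for some $I$, with $\theta=t$. It remains to show that each $I$ receives at most $3N_I(t)$ pairs. Fix $I$. For each of its pairs $(x,y)$, let $B(x,y)$ be the unique block in which $y-x$ exceeds $t$, if there is one.

Let $(x,y)$ and $(x',y')$ be distinct pairs with $y\sim_Iy'$. By \eqref{eq:pin}, $y'-y\le(y'-x')+2t$ outside $I$, and symmetrically. Thus $|y-y'|\le3t$ on $U$. By \eqref{eq:both}, there is a position $p'$ with
\[
y'(p')>y(p')+10t.
\]
This position is not in $I$, so $y'-x'>8t$ there, and $p'$ is interior to $B(x',y')$. Likewise, $y-y'$ exceeds $10t$ in $B(x,y)$. So \eqref{eq:both} also gives $B(x,y)\ne B(x',y')$.

Similarly, let $(x'',y'')$ be another pair with $x''\sim_Ix$. Then $|x-x''|\le3t$ on $U$, and some position $p''\notin I\cup U$ has
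\[
x(p'')>x''(p'')+10t.
\]

Suppose that $(x,y)$ shares the class of $y$ with two other pairs and shares the class of $x$ with another pair $(x'',y'')$. The first two pairs have different blocks $B$. Choose one of them, $(x',y')$, whose block does not contain $p''$. On $U$ we have $y'-x''\le3t+t+3t=7t$. But \eqref{eq:pin} gives
\[
y'(p')>y(p')+10t\ge x''(p')+8t,\qquad y'(p'')\ge x(p'')-2t>x''(p'')+8t.
\]
Since $p'$ and $p''$ lie in different blocks, this contradicts \eqref{eq:oneblock}.

Hence every pair has a second member whose class occurs in at most two pairs, or a first member whose class occurs in only one, counting occurrences in the same position. There are at most $3N_I(t)$ pairs. Altogether $|\mathcal P|\le N_U(t)+(2+6)\sum_IN_I(t)$, proving \eqref{eq:glue}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:profiles}: few profiles in a region}

It suffices to obtain oscillation $O(t)$. Write $F_i(v)=d(v,C_i)-d(a,C_i)$ and
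\[
\phi_i(v)=\min\{2,\ F_i(v)+d(a,v)\}\in[0,2].
\]
Each $\phi_i$ is $2$-Lipschitz and is nondecreasing along paths of $T$ directed away from $a$. Give each edge $vv'$ the auxiliary length $\omega(vv')=\max_{0\le i\le r}|\phi_i(v)-\phi_i(v')|$.

\paragraph{Opening the region.}
Complete $H^\circ$ to a closed disk by attaching its boundary walk as a simple cycle, with repeated vertices and edges treated as distinct. This gives a plane graph $\widehat H$. We place each $x\in Y_H$ in $\widehat H$ using its marked triangle. Functions on $G$ lift to $\widehat H$, and distances in $\widehat H$ are at least those in $G$.

The graph $\Gamma_H$ consists of $O(1)$ root paths and $O(1)$ further edges, and a boundary walk uses each edge at most twice. So the boundary of $\widehat H$ splits into $O(1)$ segments, each a single edge or a subpath of a root path. This has two consequences.

First, every $\phi_i$ has total variation $O(1)$ around the boundary. The boundary therefore has $\omega$-length $O(r)$.

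Second, every $x\in Y_H$ is within $\widehat H$-distance $1$ of an endpoint of a segment. Indeed, follow its root path to the boundary, and if it arrives in the interior of a segment, continue along that segment toward $a$. Thus $Y_H$ splits into $O(1)$ \emph{groups} of $\widehat H$-diameter at most $2$.

\paragraph{Cutting along the geodesics.}
Take the geodesics witnessing admissibility of all $r+1$ sets $C_i$. None has an endpoint in $H^\circ$. Cut the disk along them, one subpath at a time, where each subpath runs through the interior of a current disk between two distinct boundary vertices. Such a subpath is shortest in $G$, and hence in the current disk. A path that crosses to its other side and returns can be rerouted along it. So each cut yields two disks that are isometric subgraphs of the disk being cut.

Call the final disks \emph{pieces}. They are isometric subgraphs of $\widehat H$, and their interiors avoid all the witnessing geodesics. The cuts have total length at most $(r+1)b$. Hence the union $\Sigma$ of the boundaries of the pieces is a connected graph of $\omega$-length $O(rb)$. If $W_\Pi$ denotes the $\omega$-length of the boundary $\partial\Pi$ of a piece $\Pi$, then
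\begin{equation}\label{eq:perimeter}
\sum_\Pi W_\Pi\lesssim rb.
\end{equation}

Assign each $x\in Y_H$ to a piece $\Pi$ containing it, and put $g_x(p)=d_\Pi(x,p)-d(a,p)$ for $p\in\partial\Pi$. We claim that
\begin{equation}\label{eq:boundary}
F_i(x)=\min_{p\in\partial\Pi}\bigl(\phi_i(p)+g_x(p)\bigr).
\end{equation}
A term with $\phi_i(p)<2$ equals $F_i(p)+d_\Pi(x,p)\ge F_i(x)$. A term with $\phi_i(p)=2$ is at least $2-d(a,x)\ge1\ge F_i(x)$. Conversely, by admissibility some shortest path from $x$ to $C_i$ reaches $\partial\Pi$. Let $p$ be its first vertex there. Then $F_i(x)=F_i(p)+d_\Pi(x,p)$ and $F_i(p)+d(a,p)\le F_i(x)+d(a,x)\le2$. So this term equals $F_i(x)$.

\paragraph{Pieces with $W_\Pi<t$.}
By \eqref{eq:boundary}, $F_i(x)-F_0(x)$ is within $2t$ of $\phi_i(p)-\phi_0(p)$ for any $p\in\partial\Pi$. A walk around a spanning tree of $\Sigma$ divides its vertices into $O(rb/t)$ sets of $\omega$-diameter at most $t$. All these pieces together therefore need only $O(rb/t)$ classes.

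\paragraph{Pieces with $W_\Pi\ge t$.}
View $\partial\Pi$ as a circle of length $W_\Pi$ with metric $d_\omega$. For every point $s$ of this circle, define
\[
\bar g_x(s)=\min_{p\in\partial\Pi}\bigl(d_\omega(s,p)+g_x(p)\bigr),
\]
where $p$ ranges over vertices. This function is $1$-Lipschitz for $d_\omega$. Each $\phi_i$ is also $1$-Lipschitz for $d_\omega$, so \eqref{eq:boundary} remains true with $\bar g_x$ in place of $g_x$. For $x,y$ assigned to $\Pi$, each $F_i(x)-F_i(y)$ thus lies between the minimum and maximum of $\bar g_x-\bar g_y$. Hence
\begin{equation}\label{eq:control}
|(F_i-F_0)(x)-(F_i-F_0)(y)|\le\osc(\bar g_x-\bar g_y).
\end{equation}

Next, $\bar g_x-\bar g_y$ is unimodal. To see this, draw a copy of the circle around $\Pi$. Join each boundary vertex $p$ to its copy by an edge of length $M-d(a,p)$. For large $M$, the metric $d'$ of this plane graph satisfies $d'(x,s)=M+\bar g_x(s)$. The function $\Delta=d'(x,\cdot)-d'(y,\cdot)$ does not decrease along a shortest path toward $y$, and does not increase along one toward $x$. Suppose $s_1,\dots,s_4$ violate unimodality. Then the shortest paths from $s_1,s_3$ to $y$ are disjoint from those from $s_2,s_4$ to $x$. This is impossible for four points in this order on the outer face.

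If $x,y$ are also in the same group, then $|\bar g_x-\bar g_y|\le d_\Pi(x,y)\le2$. Let $K$ be the least power of two with $K\ge2W_\Pi/t$, and sample the circle in $K$ equal steps. Apply Lemma~\ref{lem:unimodal} with $\eta=2W_\Pi/K\in(t/2,t]$, $D=4$, and accuracy $t/2$. It splits the points of each group in $\Pi$ into $W_\Pi t^{-2}\polylog(2rb/t)$ classes. Within a class, $\bar g_x-\bar g_y$ has oscillation $O(t)$ on the whole circle. Now \eqref{eq:control} and \eqref{eq:perimeter} prove the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:abstract}: from profiles to a factorization}

Fix probability distributions $\nu$ on $\calF$ and $\mu$ on $Y$. For a matrix $M$ indexed by $\calF\times Y$, let $\|M\|_*$ be the trace norm of $(\sqrt{\nu(f)\mu(x)}\,M_{f,x})$. By Lemma~\ref{lem:gamma}(d), it suffices to bound $\|\calF\|_*$. Comparing the trace and Frobenius norms gives
\begin{equation}\label{eq:trace}
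\|M\|_*\le\sqrt{\operatorname{rank}M}\cdot\max|M_{f,x}|\cdot\sqrt{(\nu\times\mu)(\operatorname{supp}M)}.
\end{equation}
Let $L$ be a sufficiently large constant multiple of $\log n$.

\paragraph{Lipschitz approximations.}
For an integer $r\ge1$, draw $f_1,\dots,f_r$ independently from $\nu$. They define the pseudometric $\delta_r(x,y)=\max_i|f_i(x)-f_i(y)|$. For a fixed pair $x,y$ and $0<p<1$, the probability that $\nu\{f:|f(x)-f(y)|>\delta_r(x,y)\}$ exceeds $p$ is at most $(1-p)^r$. By a union bound, we can fix a sample with
\[
\nu\{f:|f(x)-f(y)|>\delta_r(x,y)\}\le\frac{3\ln n}{r}\qquad\text{for all }x,y\in Y.
\]
Take hub sets for $\delta_r$ from Lemma~\ref{lem:hubs}. Call $x$ \emph{good for $f$} if $|f(x)-f(v)|\le\delta_r(x,v)$ for every hub $v$ of $x$. Passing through a common hub shows that $f$ is $L$-Lipschitz on its good points.

Extend $f$ from these points by $x\mapsto\min_{y\text{ good}}(f(y)+L\delta_r(x,y))$, and clip the result to $[-2,2]$. Use the zero function if no point is good. These extensions form the rows of a matrix $M^{(r)}$. Every row is $L$-Lipschitz for $\delta_r$. Each point has $O(\log^2n)$ hubs, so $M^{(r)}$ differs from $\calF$ on a set of measure at most $L^3/r$.

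\paragraph{Telescoping over the sample size.}
Use $r=1,2,4,\dots,r^*$, where $n\le r^*<2n$. By \eqref{eq:trace}, $\|\calF-M^{(r^*)}\|_*\le4L^{3/2}$. It remains to bound each matrix $E=M^{(r)}-M^{(r/2)}$, where $M^{(1/2)}=0$. Its support has measure at most $3L^3/r$. Its rows are $2L$-Lipschitz for the pseudometric defined by the union of the two samples, which has at most $2r$ functions.

\paragraph{Telescoping over the accuracy.}
For $t=1,\frac12,\frac14,\dots$, take the assumed partition for these functions. In each row of $E$ and each class, replace all entries by one of smallest absolute value. The resulting matrix $E_t$ satisfies
\[
\operatorname{rank}E_t\le2Br/t^2,\qquad\max|E-E_t|\le2Lt,\qquad\operatorname{supp}E_t\subseteq\operatorname{supp}E.
\]
Ranks are subadditive, so the partitions need not be nested. By \eqref{eq:trace},
\[
\|E_t-E_{2t}\|_*\lesssim\sqrt{\frac{Br}{t^2}}\cdot Lt\cdot\sqrt{\frac{L^3}{r}}=\sqrt B\,L^{5/2}.
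\]
The same bound holds for $E_1$. Once $t\le1/n$, it also holds for $E-E_t$, whose rank is at most $n$. Summing over $O(\log n)$ values of each of $r$ and $t$ gives $\|\calF\|_*\lesssim\sqrt B\,L^{9/2}$.\qed

\section*{AI methodology}
An AI system developed the proofs and wrote this paper. The proofs have not been independently refereed.

\begin{thebibliography}{99}\small
\bibitem{AS24} P. Afshani and C. Schwiegelshohn. Optimal coresets for low-dimensional geometric median. ICML 2024.
\bibitem{BBH20} D. Baker, V. Braverman, L. Huang, S. H.-C. Jiang, R. Krauthgamer, and X. Wu. Coresets for clustering in graphs of bounded treewidth. ICML 2020.
\bibitem{BDGL18} N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram--Schmidt walk: a cure for the Banaszczyk blues. STOC 2018.
\bibitem{BJKW21} V. Braverman, S. H.-C. Jiang, R. Krauthgamer, and X. Wu. Coresets for clustering in excluded-minor graphs and beyond. SODA 2021.
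\bibitem{CEV07} V. Chepoi, B. Estellon, and Y. Vax\`es. Covering planar graphs with a fixed number of balls. \emph{Discrete Comput. Geom.} 37, 2007.
\bibitem{CS89} K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4, 1989.
\bibitem{CDRSS25} V. Cohen-Addad, A. Draganov, M. Russo, D. Saulpic, and C. Schwiegelshohn. A tight VC-dimension analysis of clustering coresets with applications. SODA 2025; arXiv:2501.06588.
\bibitem{CLSS22} V. Cohen-Addad, K. G. Larsen, D. Saulpic, and C. Schwiegelshohn. Towards optimal lower bounds for $k$-median and $k$-means coresets. STOC 2022.
\bibitem{CSS21} V. Cohen-Addad, D. Saulpic, and C. Schwiegelshohn. A new coreset framework for clustering. STOC 2021.
\bibitem{Epp03} D. Eppstein. Dynamic generators of topologically embedded graphs. SODA 2003.
\bibitem{HK07} S. Har-Peled and A. Kushal. Smaller coresets for $k$-median and $k$-means clustering. \emph{Discrete Comput. Geom.} 37, 2007.
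\bibitem{HHLX26} J. Hu, L. Huang, J. Li, and B. Xu. Tight coreset bounds for $(k,z)$-clustering in Euclidean and doubling metrics. arXiv:2610.34373, 2026.
\bibitem{HHHW23} L. Huang, R. Huang, Z. Huang, and X. Wu. On coresets for clustering in small dimensional Euclidean spaces. ICML 2023.
\bibitem{HLW24} L. Huang, J. Li, and X. Wu. On optimal coreset construction for Euclidean $(k,z)$-clustering. STOC 2024.
\bibitem{HLW26} P. Huang, Y. Li, and X. Wu. Near-tight robust coresets for clustering in Euclidean spaces. arXiv:2611.34063, 2026.
\bibitem{LZ98} B. Leclerc and A. Zelevinsky. Quasicommuting families of quantum Pl\"ucker coordinates. \emph{Amer. Math. Soc. Transl. Ser. 2} 181, 1998.
\bibitem{LSS08} T. Lee, A. Shraibman, and R. \v Spalek. A direct product theorem for discrepancy. CCC 2008.
\bibitem{LP19} J. Li and M. Parter. Planar diameter via metric compression. STOC 2019.
\bibitem{MWW93} J. Matou\v sek, E. Welzl, and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. \emph{Combinatorica} 13, 1993.
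\bibitem{MWW22} S. Mozes, N. Wallheimer, and O. Weimann. Improved compression of the Okamura--Seymour metric. ISAAC 2022.
\bibitem{PT20} J. M. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. \emph{Discrete Comput. Geom.} 63, 2020.
\bibitem{Tho04} M. Thorup. Compact oracles for reachability and approximate distances in planar digraphs. \emph{J. ACM} 51, 2004.
\bibitem{TZ05} M. Thorup and U. Zwick. Approximate distance oracles. \emph{J. ACM} 52, 2005.
\end{thebibliography}

\appendix
\section{Auxiliary results}\label{app}

The results collected here are known or standard. Throughout, $n\ge2$.

\begin{lemma}[The $\gamma_2$ norm]\label{lem:gamma}
Let $|Y|\le n$.
\begin{enumerate}
\item[(a)] $\gamma_2$ is a norm and is submultiplicative under entrywise products. It does not increase when rows or columns are deleted, repeated, or multiplied by numbers in $[-1,1]$. It is at most $\sqrt n$ times the largest absolute entry.
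\item[(b)] For a fixed linear order on $Y$, any finite family of interval indicators, or of monotone functions with values in $[-1,1]$, has $\gamma_2$ norm $O(\log n)$.
\item[(c)] Let $\calF_i\subseteq\R^{Y_i}$, where each point of $Y$ lies in at most $q$ of the sets $Y_i\subseteq Y$. Extend these functions by zero. There are vectors $\mathbf v_x$ of norm at most $1$ such that every sum $\sum_i\theta_if_i$ with $f_i\in\calF_i$ equals $x\mapsto\langle\xi,\mathbf v_x\rangle$ for some $\xi$ with $\|\xi\|^2\le q\sum_i\theta_i^2\gamma_2(\calF_i)^2$.
\item[(d)] $\gamma_2(M)$ is the maximum trace norm of $(\sqrt{\nu(f)\mu(x)}\,M_{f,x})$ over probability distributions $\nu$ on rows and $\mu$ on columns.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a) and (d), see~\cite{LSS08}. For (b), an interval is a disjoint union of $O(\log n)$ dyadic intervals, and each point lies in $O(\log n)$ dyadic intervals. A bounded monotone function is a combination of interval indicators whose coefficients have bounded $\ell_1$ norm. For (c), place the factorizations in orthogonal spaces and divide the concatenated column vectors by $\sqrt q$.
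\end{proof}

\begin{lemma}[Vector balancing]\label{lem:color}
For nonempty finite families $\calF_1,\dots,\calF_4\subseteq\R^Y$, there are signs $\chi\in\{-1,1\}^Y$ such that $|\sum_x\chi_xf(x)|\lesssim\gamma_2(\calF_i)\sqrt{\log(2|\calF_i|)}$ for all $i$ and all $f\in\calF_i$.
\end{lemma}
\begin{proof}
By~\cite{BDGL18}, any vectors $\mathbf v_x$ of norm at most $1$ admit random signs with $\Pr[|\langle\xi,\sum_x\chi_x\mathbf v_x\rangle|>s\|\xi\|]\le2e^{-cs^2}$ for every $\xi$ and $s>0$, where $c>0$ is absolute. Concatenate the column vectors of the four factorizations, divide by two, and take a union bound.
\end{proof}

\begin{lemma}[Hubs; Thorup and Zwick~\cite{TZ05}]\label{lem:hubs}
In a pseudometric space $(Y,\delta)$ with at most $n$ points, each point can be given $O(\log^2n)$ hubs in $Y$ so that any two points $x,y$ have a common hub $v$ with $\delta(x,v)+\delta(v,y)\le O(\log n)\,\delta(x,y)$.
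\end{lemma}
The hubs are the bunches and pivots of their oracle with $\lceil\log_2n\rceil$ levels, applied after identifying points at distance zero.

\begin{lemma}[Distance tests]\label{lem:vc}
Let $G$ have no $K_h$ minor, and fix $m$ pairs $(x_i,t_i)\in V\times\R$. As $c$ ranges over $V$, there are at most $(m+1)^{h-1}$ different sets $\{i:d(x_i,c)\le t_i\}$.
\end{lemma}
\begin{proof}
This is a weighted form of the bound in~\cite{CEV07}. By the Sauer--Shelah lemma, it suffices to show that no $h$ indices are shattered. Suppose they are. Assign each vertex $v$ to the one among these indices that minimizes $d(v,x_i)-t_i$, breaking ties by index. Each part is nonempty, because singletons are realized. Part $i$ contains the shortest paths from its vertices to $x_i$, so it is connected. Let $c$ realize $\{i,j\}$, and say $c$ is in part $i$. Along a shortest path from $c$ to $x_j$, index $j$ stays strictly better than every index other than $i$. So parts $i$ and $j$ are adjacent. The parts form a $K_h$ minor.
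\end{proof}

\begin{lemma}[Tree hierarchy]\label{lem:tree}
A tree of maximum degree three with at most $n$ marked nodes can be split recursively, by deleting one edge at a time, into a binary hierarchy of subtrees of depth $O(\log n)$. Each member has at most five boundary edges, and each leaf of the hierarchy has at most one marked node. Given any $q\ge1$ designated nodes, the tree is a disjoint union of $O(q\log n)$ members, each of which is a leaf of the hierarchy or has no designated node.
\end{lemma}
\begin{proof}
Consider a subtree with at least two marked nodes. If it has at most four boundary edges, delete an edge at a centroid of the marked nodes, leaving at most three quarters of them on each side. If it has five, delete an edge that splits the boundary edges into groups of two and three. Both new subtrees then have at most four. This gives the depth bound. For the last statement, descend from the root through the members containing designated nodes. There are at most $q$ of these on each level.
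\end{proof}

\end{document}
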